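# Metric Robustness in the Learned Geometry: Optimal Generalization Bounds and Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric robustness bounds the generalization gap of a classifier trained after metric learning by a local loss variation plus a sampling term. The existing sampling term counts the cells of an input partition chosen before the data are seen. It is typically exponential in the input dimension, however good the learned metric is. We replace this count by the number $K$ of clusters of the training sample, measured in the metric learned from that same sample. Firstly, for every family of metrics that shatters at most $V$ pair constraints, we obtain a sampling term of order $\sqrt{(K+V\log 2K)/n}$, with no restriction on the classifier. Secondly, for Mahalanobis metrics, we replace $V$ by the LogDet divergence of the learned matrix, with no dependence on the dimension or the input norms. Thirdly, we prove that both rates are optimal, including the logarithm.

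## 1 Introduction

Metric learning seeks a distance under which the data form a few compact groups, so that subsequent classification becomes easy. Most of its theory concerns the pairwise loss of the learned distance (Bellet & Habrard, 2015; Cao et al., 2016). Guarantees for the resultant classifier are harder to obtain, because both stages use the same observations.

Building on algorithmic robustness (Xu & Mannor, 2012), Anonymous (2027) introduced *metric robustness* $\varepsilon_{\rm mr}$, the average variation of the classification loss over learned-distance balls around the training points. Their main result, Theorem 3.5, fixes a label-pure partition $\Pi$ with $K_\Pi$ cells before sampling. It states that, with probability at least $1-\delta$, every representation $f$ and classifier $g$ satisfy

$$
|\mathcal L_{c,f}(g)-\widehat{\mathcal L}_{c,f}(g)|\le \varepsilon_{\rm mr}(f,g,S;\Pi)+\sqrt{\frac{K_\Pi\log2+\log(1/\delta)}{2n}}. \tag{1}
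$$

The learned metric does not appear in the last term. A representation may collapse a high-dimensional sample into four points without reducing that term. Refinements that count occupied cells (Kawaguchi et al., 2022; Than et al., 2024) or use nets of the sample (Maurer, 2022) also work in a geometry fixed in advance.

In this paper, we count cells in the learned geometry and determine what it costs to have learned that geometry. Our contributions are the following:

- For any family of metrics with pair dimension $V$, we replace the last term of (1) by $c\sqrt{(K+V\log 2K+\log(1/\delta))/n}$. Here $K$ is computed on the sample after learning. The case $V=0$ contains (1) up to the absolute constant $c$, and the gain in sample size can be exponential in the dimension.
- For Mahalanobis metrics, we prove a dimension-free bound in which the LogDet divergence takes the place of $V$. It holds simultaneously for all matrices, all clusterings of the sample, and all classifiers.
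- We give matching lower bounds. In particular, the cost of learning the metric is added to the number of clusters, and its factor $\log 2K$ is necessary.

Section 2 fixes notation. Section 3 gives the general theorem, its optimality, and examples. Section 4 treats Mahalanobis metrics and over-parameterization. Sections 5 and 6 discuss related work and conclude. The appendices contain the proofs.

## 2 Preliminaries and Notations

Let $\mathcal X$ be a measurable input space, $\mathcal Y$ a finite label set, and $\mathcal Z=\mathcal X\times\mathcal Y$. The sample $S=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, is i.i.d. from $\mu$. We write $\mu_S$ for its empirical measure and also use $S$ for its set of points.

A representation $f$ maps $\mathcal X$ into a normed space and induces the pseudometric $d_f(x,x')=\|f(x)-f(x')\|$. For a classifier $g$, the evaluation loss $h(x,y)=l_c(g,(f(x),y))$ is assumed measurable, with values in $[0,1]$. The risk and empirical risk are

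$$
\mathcal L_{c,f}(g)=\int h\,d\mu,\qquad \widehat{\mathcal L}_{c,f}(g)=\int h\,d\mu_S .
$$

We write $R_{01}(g\circ f)$ for the misclassification probability. The loss response of Anonymous (2027) is

$$
\omega_i(t)=\sup\{|h(x,Y_i)-h(Z_i)|:\ d_f(X_i,x)\le t\}.
$$

In (1), $\varepsilon_{\rm mr}(f,g,S;\Pi)=n^{-1}\sum_i\omega_i(a_i)$, where $a_i$ is the supremum of $d_f(X_i,\cdot)$ over the cell of $Z_i$. Throughout, $c$ and $c'$ denote positive absolute constants.

## 3 Generalization in the Learned Geometry

This section replaces the fixed partition by neighborhoods learned together with the metric. Proofs are in Appendix A.

### 3.1 Metric robustness

**Definition 3.1 (Neighborhood systems).** A neighborhood system $\nu$ assigns to each $z=(x,y)$ a *cell* $C(z)$ and a measurable *response set* $B(z)$ with

$$
z\in C(z)\subseteq B(z)\subseteq\mathcal X\times\{y\}.
$$

The metric robustness of $(f,g)$ relative to $\nu$ is

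$$
\varepsilon_{\rm mr}(f,g,S;\nu)=\frac1n\sum_{i=1}^n\ \sup_{z\in B(Z_i)}|h(z)-h(Z_i)|.
$$

The *cluster number* $K(\nu,N)$ of a finite set $N\subseteq\mathcal Z$ is the least $K$ such that every subset of $N$ is covered by the cells of at most $K$ of its own members.

The main instance is a *ball system* of $f$. Given radii $a(z)\le t(z)$, its cell and response set are the closed $d_f$-balls of these radii around $z$, at the label of $z$. Then $\varepsilon_{\rm mr}=n^{-1}\sum_i\omega_i(t(Z_i))$.

*Remark 3.2 (Cluster number).* If $S$ splits into $K$ groups, each contained in the cell of every one of its members, then $K(\nu,S)\le K$. For a ball system with constant radius $a$, the cluster number is the sum over labels of the $a$-packing numbers of the sample in $d_f$. Indeed, every subset is covered by a maximal packing within it. The cluster number depends only on the sample.

Since the system is learned, the bound must account for the family from which it was chosen. We measure that family by its ability to fit pair constraints.

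**Definition 3.3 (Pair dimension).** An ordered same-label pair $(z,z')$ is *near* under $\nu$ if $z'\in C(z)$, and *far* if $z'\notin B(z)$. The pair dimension of a family $\mathcal N$ of systems is the largest number of pairs on which every assignment of "near" and "far" is realized by some $\nu\in\mathcal N$.

For ball systems with fixed radii $a\le t$, these are the constraints $d_f\le a$ and $d_f>t$ used to train metrics. A gap between $a$ and $t$ can keep the pair dimension bounded as the number of parameters grows.

We make the customary measurability assumption on $\mathcal N$, stated in Appendix A.1. It holds for all concrete families below.

### 3.2 Generalization guarantees

**Theorem 3.4 (Classification generalization).** *Fix a family $\mathcal N$ of pair dimension $V$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\nu\in\mathcal N$ and all pairs $(f,g)$,*

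$$
|\mathcal L_{c,f}(g)-\widehat{\mathcal L}_{c,f}(g)|\le\varepsilon_{\rm mr}(f,g,S;\nu)+c\sqrt{\frac{\Gamma}{n}}, \tag{2}
$$

*where $K=K(\nu,S)$ and*

$$
\Gamma=K+V\log(2K)+\log(1/\delta).
$$

*On the same event, if the loss vanishes on every $B(Z_i)$, then*

$$
\mathcal L_{c,f}(g)\le c\,\frac{\Gamma\log(3n)}{n}. \tag{3}
$$

Theorem 3.4 separates the two learning stages. The classifier contributes $K$, regardless of its parameterization. The metric contributes $V\log 2K$, so once $K/\log 2K\ge V$, learning the metric changes the bound only by a constant factor. A small cluster number is what a metric learner aims to produce, and it now directly reduces the sampling term.

The next result shows that no bound of the form (2) has a better dependence on $K$, $V$, and $n$.

**Proposition 3.5 (Optimality).** *For all integers $K\ge2$, $V\ge0$, and $n\ge2$, there are a distribution and a family of ball systems of pair dimension at most $V$ with the following property. With probability at least $1/8$, some system $\nu$ in the family and some pair $(f,g)$ satisfy, for zero–one loss,*

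$$
K(\nu,S)\le K,\qquad \varepsilon_{\rm mr}(f,g,S;\nu)=0,\qquad
\mathcal L_{c,f}(g)-\widehat{\mathcal L}_{c,f}(g)\ge c'\min\left\{1,\sqrt{\frac{K+V\log 2K}{n}}\right\}.
$$

### 3.3 Examples

**Example 3.6 (Fixed partitions).** Let $C(z)=B(z)$ be the cell of $z$ in a fixed label-pure partition $\Pi$. This family has one member, so $V=0$, and $K(\nu,S)\le K_\Pi$ is the number of occupied cells. The cell of $Z_i$ lies in the ball of radius $a_i$, which gives $\varepsilon_{\rm mr}(f,g,S;\nu)\le\varepsilon_{\rm mr}(f,g,S;\Pi)$ for every $f$. Thus (2) implies (1), up to the constant in the sampling term.

**Example 3.7 (Feature selection).** Let $X$ be uniform on $\mathcal X=\{-1,1\}^d$, and let $Y$ be the product of two unknown coordinates $p\ne q$. Consider the ball systems of radius zero of all two-coordinate projections. Counting them gives $V\le2\log_2d$. The correct projection, followed by $g(v)=v_1v_2$, has $K\le4$ and $\varepsilon_{\rm mr}=0$ for zero–one loss. The right side of (2) is therefore $O(\sqrt{\log(d/\delta)/n})$.

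In contrast, for every fixed $\Pi$ and every $n\le2^{d/4}$, there are $p,q$ for which the right side of (1) has expectation at least $1/2$.

**Example 3.8 (Neural representations).** Let $\|x\|_2\le R$ on $\mathcal X$. Consider the representations

$$
f(x)=\sum_j u_j[v_j^\top x+b_j]_+,\qquad \sum_j\|u_j\|_2\|v_j\|_2\le P,
$$

of any finite width and Euclidean output dimension. Their ball systems with fixed radii $a<t$ have $V\le(16PR/(t-a))^2$. Hence every classification head satisfies

$$
|\mathcal L_{c,f}(g)-\widehat{\mathcal L}_{c,f}(g)|\le\frac1n\sum_i\omega_i(t)+c\sqrt{\frac{K+P^2R^2(t-a)^{-2}\log 2K+\log(1/\delta)}{n}},
$$

where $K$ is the labelwise $a$-packing number of the embedded sample. Example 3.11 of Anonymous (2027) is also uniform in the width, but its sampling term uses a cover of the input space.

## 4 Over-parameterization without Overfitting

Zhou (2021) asked why metric learning can generalize with more parameters than observations. Anonymous (2027) answered this for a growing number of dual variables, at fixed matrix dimension. We now let the matrix itself have arbitrarily many parameters. Proofs are in Appendix B.

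### 4.1 Learning setting

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set, possibly unbounded. Write $f_A(x)=A^{1/2}x$ and $d_A=d_{f_A}$. Fix $A_0\succ0$ and $\eta\in(0,1]$. The LogDet divergence is

$$
D_{\rm ld}(A,A_0)=\operatorname{tr}(AA_0^{-1})-\log\det(AA_0^{-1})-d.
$$

For $A\succeq0$ and an arbitrary function $a:\mathcal Z\to[0,\infty)$, let $\nu_{A,a}$ be the ball system of $f_A$ with radii $a$ and $t=(1+\eta)a$.

For instance, after learning $A$, one may split the sample into any $K$ label-pure groups and let $a(Z_i)$ be the largest distance from $Z_i$ to its group. This is the radius rule of (1), applied to a partition of the sample chosen after training. Because the radii are unrestricted, the pair dimension can be infinite, and a separate argument is needed.

### 4.2 LogDet divergence and classification risk

**Theorem 4.1 (Dimension-free generalization).** *With probability at least $1-\delta$, simultaneously for all $A\succ0$, all radius functions $a$, and all classifiers $g$,*

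$$
|\mathcal L_{c,f_A}(g)-\widehat{\mathcal L}_{c,f_A}(g)|\le\frac1n\sum_{i=1}^n\omega_i\big((1+\eta)a(Z_i)\big)+c\sqrt{\frac\Gamma n}, \tag{4}
$$

*where $K=K(\nu_{A,a},S)$ and*

$$
\Gamma=K+\frac{D_{\rm ld}(A,A_0)}{\eta^2}\log(2K)+\log(1/\delta).
$$

*If the loss vanishes on every response set $B(Z_i)$, then (3) holds with this $\Gamma$.*

The objective of information-theoretic metric learning (ITML; Davis et al., 2007) thus controls the cost of evaluating robustness in the learned metric. No budget on that objective has to be declared in advance. For fixed $\eta$, the rate is optimal.

**Proposition 4.2 (Optimality).** *Let $A_0=I$, $\eta\in(0,1]$, and $n\ge2$, and use zero–one loss.*

*(i) For every $K\ge2$ and $\Lambda\ge0$, there are a dimension and a distribution such that the following holds with probability at least $1/8$. Some $(A,a,g)$ with $D_{\rm ld}(A,I)\le\Lambda$ has cluster number at most $K$, zero response term in (4), and generalization gap at least*

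$$
c'\min\Big\{1,\sqrt{(K+\Lambda\log 2K)/n}\Big\}.
$$

*(ii) There is a distribution such that, almost surely, some $(A,a,g)$ with $D_{\rm ld}(A,I)\le49n\eta^2$ has cluster number one, zero response term, and generalization gap at least $1/2$.*

Part (ii) shows that the factor $\eta^{-2}$ cannot be replaced by $o(\eta^{-2})$ as $\eta\to0$. Some enlargement of the cells is therefore necessary.

### 4.3 Norm regularization and vanishing errors

Theorem 4.1 extends to singular matrices and norm regularizers. Write $\|A\|_{S_p}$ for the Schatten norm, so $p=1$ gives the trace and $p=2$ the Frobenius norm.

**Corollary 4.3 (Matrix norms).** *Suppose $\|x\|_2\le R$ on $\mathcal X$. With probability at least $1-\delta$, simultaneously for all $A\succeq0$, $a$, $g$, $r>0$, and $p\in[1,2]$, with $K=K(\nu_{A,a},S)$,*

$$
|\mathcal L_{c,f_A}(g)-\widehat{\mathcal L}_{c,f_A}(g)|\le\frac1n\sum_i\omega_i\big(2a(Z_i)+2r\big)+c\sqrt{\frac{K+(R^2\|A\|_{S_p}/r^2)^p\log 2K+\log(1/\delta)}{n}}.
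$$

For example, keep $R$, $\operatorname{tr}A$, and the Lipschitz constant of the loss in $d_A$ bounded. If the embedded sample has $r$-packing number $O(r^{-k})$ with $k>2$, taking $a=r=n^{-1/(k+2)}$ gives a gap of order $n^{-1/(k+2)}$. Covering a $d$-dimensional input ball in (1) gives $n^{-1/(d+2)}$.

**Corollary 4.4 (Vanishing errors).** *Fix $u>0$ and $l>4(1+\eta)^2u$. On the event of Theorem 4.1, suppose $A\succ0$ and the sample splits into $K$ label-pure groups, with $d_A^2\le u$ within groups and $d_A^2\ge l$ between differently labeled observations. Then the nearest-neighbor rule in $d_A$ has zero training error and*

$$
R_{01}(g\circ f_A)\le c\,\frac{\big(K+\eta^{-2}D_{\rm ld}(A,A_0)\log 2K+\log(1/\delta)\big)\log(3n)}{n}.
$$

With two classes and all pair constraints, every feasible ITML solution with these thresholds meets the hypothesis with $K=2$. The error then vanishes whenever the LogDet objective is $o(n/\log n)$, however fast the $d(d+1)/2$ matrix parameters grow with $n$.

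## 5 Related Work

**Robustness bounds.** Xu & Mannor (2012) proved the basic fixed-partition bound and raised the question of adaptive partitions. Kawaguchi et al. (2022) replaced the cell count by the number of occupied cells times a logarithm, and Than et al. (2024) averaged the local variation. The total-variation bound of Cohen et al. (2020) gives the sampling term $n^{-1}\sum_j\sqrt{n_j}$, plus a confidence term, for cell counts $n_j$. For an unbalanced fixed partition this can be smaller than ours. Maurer (2022) bounded Wasserstein error through sample nets in a fixed metric, with a term of order $\sqrt{K\log n/n}$. None of these results lets the geometry defining the cells be learned from the sample. Lugosi & Nobel (1996) allow learned partitions, through the growth function of the whole partition family.

**Generalization of resultant classifiers.** Besides Anonymous (2027), the closest result is that of Verma & Branson (2015). For a fixed Lipschitz classifier class, they obtain an additive metric cost of order $d^2$, up to logarithms. They also give a norm-based refinement for two-layer network heads. Our classifier is unrestricted, and its cost is measured on the embedded sample. Kozdoba & Mannor (2021) give dimension-free bounds for the pairwise loss of nonlinear metrics. Göring et al. (2026) evaluate representations through nearest-neighbor rules on held-out observations.

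**Proof techniques.** We use partial concept classes (Alon et al., 2021). Logarithm-free rates for such classes and for scale-sensitive uniform convergence are due to Zou (2026) and Alon et al. (2026). We claim no novelty for that phenomenon. Lemma A.1 proves the form we need, using one-inclusion prediction and boosting (Freund & Schapire, 1997).

Our main technical results are the dimension bounds in Lemmas A.3 and B.1. The classical bound for $K$-fold unions is multiplicative, of order $KV\log K$ (Blumer et al., 1989; Eisenstat & Angluin, 2007). When $C=B$, Sauer's lemma gives an additive bound directly. With a margin, the corresponding covers at accuracy $1/K$ can have log-size of order $V\log^2K$ (Alon et al., 2026), so Lemma A.3 avoids covers. Lemma B.1 combines random projection, as used for margin learning by Arriaga & Vempala (2006), with the Gaussian interpretation of LogDet (Davis et al., 2007).

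## 6 Conclusion

The sampling term in the metric robustness bound can be evaluated on the training sample in the learned metric. Its optimal order is $\sqrt{(K+V\log 2K)/n}$, and the LogDet divergence plays the role of $V$ for Mahalanobis metrics. Our absolute constants are large, so the improvement concerns rates and scope. The exact joint dependence on $\eta$ and $K$ in Theorem 4.1 remains open.

## A Proofs for Section 3

We first reduce generalization to a combinatorial dimension and then bound that dimension.

### A.1 Separation and partial classes

Write $B_\nu(N)=\bigcup_{z\in N}B(z)$. A pair $(N,Q)$ of finite subsets of $\mathcal Z$ is *$K$-separated* if some $\nu\in\mathcal N$ has $K(\nu,N)\le K$ and $B_\nu(N)\cap Q=\varnothing$. This property passes to subsets of $N$ and $Q$. Let $D_K$ be the largest size of a set $T$ such that $(N,T\setminus N)$ is $K$-separated for every $N\subseteq T$. We call such a set *shattered*.

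Our measurability assumption is that the $K$-separated tuples of any given lengths form a universally measurable set. For the concrete families in this paper, these sets are countable unions of projections of Borel sets, or are measurable directly. In Section 4, only finitely many radii matter for each tuple.

A *partial class* is a set of functions with values in $\{-1,\star,+1\}$. Its VC dimension is the largest number of points on which all $\pm1$ patterns occur. Assign to a separated pair the function equal to $+1$ on $N$, $-1$ on $Q$, and $\star$ elsewhere. The resulting partial class has VC dimension $D_K$. Similarly, "near" and "far" define a partial class of VC dimension $V$.

We use two standard facts about a partial class of VC dimension at most $D$, where $D\ge1$.

**(F1)** By Sauer's lemma, at most $\sum_{j\le D}\binom mj$ fully defined patterns occur on $m$ points. This sum is at most $(m+1)^D$, and at most $(em/D)^D$ when $m\ge D$. Hence, for an exchangeable sequence of length $m$, the pattern that is $-1$ on the last $k$ positions and $+1$ elsewhere is realized with probability at most $\sum_{j\le D}\binom mj/\binom mk$.

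**(F2)** On a finite domain there is a deterministic map, the one-inclusion predictor, from $k$ labeled examples to a $\pm1$-valued function, with the following property. For every concept and every distribution on the points where it is defined, the expected error after $k$ i.i.d. examples is at most $D/(k+1)$ (Haussler et al., 1994; for partial classes, Alon et al., 2021).

**Lemma A.1.** *Let $\mathcal H\subseteq\{-1,\star,1\}^n$ be nonempty, with VC dimension at most an integer $D\ge1$. For uniform signs $\sigma\in\{-1,1\}^n$,*

$$
\mathbb E\max_{\pi\in\mathcal H}|\{i:\pi_i=\sigma_i\}|\le n/2+75\sqrt{Dn}.
$$

*Proof.* Let $I=I(\sigma)$ be the agreement set of a maximizer, and let $E=\{|I|>n/2\}$. On $E$, run the following procedure with $k=17D-1$ and $F_0=0\in\mathbb Z^n$. In round $t$, draw $k$ independent indices from $I$, with probabilities proportional to $4^{-\sigma_iF_{t-1,i}}$, and label them by $\sigma$. Add the predictor of (F2) to $F_{t-1}$ to obtain $F_t$.

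Put $W_t=\sum_{i\in I}4^{-\sigma_iF_{t,i}}$. The expected weighted error in each round is at most $1/17$, so each round multiplies the expected weight by at most $\frac{16}{17}\cdot\frac14+\frac4{17}=\frac8{17}$. Thus

$$
\mathbb E[W_t\mathbf 1_E]\le n(8/17)^t. \tag{5}
$$

*Soft agreement.* Let $\phi(x)=\operatorname{sign}(x)(1-4^{-|x|})$ and $p_{t,i}=(1+\sigma_i\phi(F_{t,i}))/2$. Each vote changes by one in each round. The definition therefore gives

$$
1-p_{t,i}\le\tfrac12\,4^{-\sigma_iF_{t,i}},\qquad
|p_{t,i}-p_{t-1,i}|\le\min\{3/8,\ 3p_{t-1,i},\ 3(1-p_{t-1,i})\}.
$$

Put $\alpha_t=\sum_{i\in I}(1-p_{t,i})\le W_t/2$ and $\beta_t=\sum_{i\notin I}p_{t,i}$, and let

$$
M_t=\beta_t-\alpha_t=\sum_{i=1}^np_{t,i}-|I|.
$$

Then $M_0=n/2-|I|$ and $M_t-M_{t-1}=\langle\sigma,u_t\rangle$, where $u_{t,i}=(\phi(F_{t,i})-\phi(F_{t-1,i}))/2$. Whenever $M_{t-1}<0$,

$$
\|u_t\|_2^2\le\tfrac98(\alpha_{t-1}+\beta_{t-1})\le\tfrac98W_{t-1}.
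$$

Let $\zeta_t=[\langle\sigma,u_t\rangle]_+/\|u_t\|_2$, with $0/0=0$. Telescope up to the first $t$ with $M_t\ge0$, or up to a fixed time $L$ if that comes first. Since $M_L\ge-W_L/2$, on $E$ we obtain

$$
|I|-n/2\le W_L/2+\sum_{t=1}^L\zeta_t\sqrt{9W_{t-1}/8}. \tag{6}
$$

*Correlation with the signs.* The vector $u_t$ is determined by the transcript of labeled indices from the first $t$ rounds. There are at most $(2n)^{kt}$ transcripts. In round $s$, each index has probability at most $16^{s-1}/|I|\le2\cdot16^{s-1}/n$. Given any $\sigma\in E$, each transcript thus has probability at most $(2n)^{-kt}4^{kt^2}$.

Summing over transcripts and applying Hoeffding's inequality to each fixed $u_t$ gives $\Pr(E,\ \zeta_t>x)\le4^{kt^2}e^{-x^2/2}$ for $x>0$. Integrating this tail, truncated at one, yields

$$
\mathbb E[\zeta_t^2\mathbf 1_E]\le2kt^2\log4+2\le34Dt^2\log4.
$$

Take expectations in (6), apply Cauchy–Schwarz and (5), and let $L\to\infty$. This gives

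$$
\mathbb E\big[|I|-n/2\big]_+\le\sqrt{\tfrac98\cdot34\log4\cdot Dn}\ \sum_{t\ge1}t\,(8/17)^{(t-1)/2}\le75\sqrt{Dn}.\qquad\square
$$

### A.2 From separation to generalization

**Lemma A.2.** *Fix $K$ and an integer $D\ge\max\{1,D_K\}$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $\nu\in\mathcal N$ with $K(\nu,S)\le K$.*

*(i) Every measurable loss $h:\mathcal Z\to[0,1]$ has generalization gap at most $\varepsilon_{\rm mr}+\tau$, where*

$$
\tau=150\sqrt{D/n}+\sqrt{\log(1/\delta)/(2n)}.
$$

*(ii) $\mu(\mathcal Z\setminus B_\nu(S))\le ek/n$, where $k=\lceil D\log(3n)+\log(1/\delta)\rceil$.*

*Proof.* (i) Let $S'$ be an independent copy of $S$. Define

$$
\Phi(S,S')=\max_{(N,Q)\ K\text{-separated}}\{\mu_S(N)+\mu_{S'}(Q)-1\},\qquad\Psi(S)=\mathbb E_{S'}\Phi(S,S').
$$

Swap $Z_i$ and $Z_i'$ whenever an independent uniform sign $\sigma_i$ is negative. Then $n\Phi+n$ has the law of

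$$
\max_\pi\big(|\{i:\pi(Z_i)=\sigma_i\}|+|\{i:\pi(Z_i')=-\sigma_i\}|\big),
$$

where $\pi$ ranges over the partial concepts of separated pairs. Applying Lemma A.1 to each summand gives $\mathbb E\Psi\le150\sqrt{D/n}$. Changing one observation changes $\Psi$ by at most $1/n$. By McDiarmid's inequality, $\Psi(S)\le\tau$ with probability at least $1-\delta$.

Fix such a sample, a system with $K(\nu,S)\le K$, and $N\subseteq S$. The pair $(N,S'\setminus B_\nu(N))$ is $K$-separated for every $S'$. Averaging over $S'$ yields

$$
\mu_S(N)\le\mu(B_\nu(N))+\tau.
$$

Let $U(z)=\sup_{B(z)}h$ and take $N=\{Z_i:U(Z_i)\le v\}$. Since $B_\nu(N)\subseteq\{h\le v\}$, we have $\mu(h>v)\le\mu_S(U>v)+\tau$. Integrating over $v\in[0,1]$ gives

$$
\int h\,d\mu\le\int U\,d\mu_S+\tau\le\int h\,d\mu_S+\varepsilon_{\rm mr}+\tau.
$$

The same argument for $1-h$ gives the reverse inequality.

(ii) We may assume $\epsilon:=ek/n<1$. Let $q(S)$ be the probability that $(S,S'')$ is $K$-separated, where $S''$ consists of $k$ fresh observations. If some system with $K(\nu,S)\le K$ leaves mass greater than $\epsilon$ outside $B_\nu(S)$, then $q(S)>\epsilon^k$. By (F1),

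$$
\mathbb Eq(S)\le(n+k+1)^D\Big/\binom{n+k}k\le(3n)^D(k/n)^k.
$$

Markov's inequality gives $\Pr\{q(S)>\epsilon^k\}\le(3n)^De^{-k}\le\delta$. $\square$

### A.3 Proof of Theorem 3.4

**Lemma A.3.** *If the pair dimension is at most an integer $V\ge1$, then*

$$
D_K\le\max\{1000K,\ 2880\,V\log 2K\}.
$$

*Proof.* Let $T$ be shattered, with $m=|T|\ge1000K$. For each $N\subseteq T$ with $|N|\ge m/2$, fix a system $\nu_N$ witnessing the separation of $(N,T\setminus N)$. Also fix centers $J_N\subseteq N$ with $|J_N|\le K$, and a map $w_N:N\to J_N$ such that every pair $(w_N(z),z)$ is near under $\nu_N$.

There are at least $2^{m-1}$ such sets $N$ and at most $(em/K)^K$ center sets. Hence some center set $J$ is shared by a family $\mathcal G$ with

$$
|\mathcal G|\ge2^{m-1}(em/K)^{-K}.
$$

Put $k=40V$ and $\theta=(2K)^{-k}/2$. We claim that

$$
\theta|\mathcal G|\le2^me^{-m/36}. \tag{7}
$$

Suppose not. Draw $N$ uniformly from $\mathcal G$, and then draw $z_1,\dots,z_{2k}$ independently and uniformly from $N$. The pairs $\rho_j=(w_N(z_j),z_j)$ form an exchangeable sequence of same-label pairs. Let $E$ be the event that some system makes $\rho_1,\dots,\rho_k$ near and $\rho_{k+1},\dots,\rho_{2k}$ far. By (F1),

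$$
\Pr(E)\le(2ek/V)^V\Big/\binom{2k}k\le(2k+1)(80e)^V4^{-k}. \tag{8}
$$

We next bound $\Pr(E)$ from below. For a value $\rho=((w_j,z_j))_{j\le k}$ of the first $k$ pairs, define

$$
\mathcal G(\rho)=\{N'\in\mathcal G:\ z_j\in N'\text{ and }w_{N'}(z_j)=w_j\text{ for all }j\le k\}.
$$

The value $\rho$ has probability at most $(2/m)^k|\mathcal G(\rho)|/|\mathcal G|$, and there are at most $(Km)^k$ values. Therefore

$$
\Pr\{|\mathcal G(\rho)|<\theta|\mathcal G|\}\le\theta(2K)^k=1/2.
$$

By Hoeffding's inequality, at most $2^me^{-|N|/18}\le2^me^{-m/36}$ sets $N'\subseteq T$ satisfy $|N\setminus N'|\le|N|/3$. Since (7) fails, with probability at least $1/2$ there is $N'\in\mathcal G(\rho)$ with $|N\setminus N'|>|N|/3$. Choose it as a function of $(N,\rho)$. Conditional on $(N,\rho)$, the last $k$ points then all lie outside $N'$ with probability at least $3^{-k}$.

In that case $\nu_{N'}$ witnesses $E$. The first $k$ pairs are near because $N'\in\mathcal G(\rho)$. Each remaining pair has its center in $J\subseteq N'$ and its second point in $T\setminus N'$, so it is far. Thus $\Pr(E)\ge3^{-k}/2$.

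Comparison with (8) gives

$$
(4/3)^{40V}\le162V(80e)^V\le(162\cdot80e)^V.
$$

This is impossible, since $40\log(4/3)>11.5$ and $\log(162\cdot80e)<10.5$. Hence (7) holds.

Substituting the lower bound on $|\mathcal G|$ into (7) gives

$$
m/36\le K\log(em/K)+\log4+40V\log 2K.
$$

For $m\ge1000K$, the first two terms on the right sum to at most $m/72$. Therefore $m\le2880\,V\log 2K$. $\square$

*Proof of Theorem 3.4.* Apply Lemma A.3 with $\max\{V,1\}$. Since $\log 2K\le K$, it gives $D_K\le c(K+V\log 2K)$, also when $V=0$. For each $K\ge1$, apply both parts of Lemma A.2 with failure probability $\delta2^{-K-1}$. These probabilities sum to $\delta$, and the added confidence term is $O(K)$. Part (i) gives (2). If the loss vanishes on $B_\nu(S)$, the risk is at most $\mu(\mathcal Z\setminus B_\nu(S))$, so part (ii) gives (3). $\square$

### A.4 Proof of Proposition 3.5

**Construction.** For integers $q,s\ge1$, let $\mathbf e_0,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^{q+1}$. Consider the $qs$ inputs

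$$
x_{j,b}=\mathbf e_j+6b\,\mathbf e_0,\qquad 1\le j\le q,\quad 1\le b\le s.
$$

For a partition $\mathcal P$ of $\{1,\dots,q\}$, put $A_{\mathcal P}=I+16\sum_{G\in\mathcal P}\mathbf 1_G\mathbf 1_G^\top$. Then

$$
d_{A_{\mathcal P}}(x_{j,b},x_{j',b'})^2=36(b-b')^2+2\cdot\mathbf 1\{j\ne j'\}+32\cdot\mathbf 1\{j,j'\text{ lie in different blocks}\}.
$$

Call the inputs with a given block and a given $b$ a *group*. Distances are at most $\sqrt2$ within groups and at least $\sqrt{34}>4\sqrt2$ between groups. Use the ball systems with $a=\sqrt2$ and any fixed $t\in[\sqrt2,2\sqrt2]$. Response balls centered in different groups are disjoint, even in $\mathbb R^{q+1}$.

Take these inputs as $\mathcal X$. The pair dimension is then less than $q$. Indeed, a pair that can be both near and far must have $b=b'$ and $j\ne j'$, so it defines an edge on $\{1,\dots,q\}$. Any $q$ such edges contain a cycle, possibly of length two. Making all but one edge of the cycle near forces the last to be near.

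Given any set $N$ of inputs, partition the indices $j$ according to the pattern $\{b:x_{j,b}\in N\}$. Then $N$ is a union of groups, and there are at most $s\min\{q,2^s\}$ groups.

We use two parameter choices, both with at most $K$ groups. The first is $(q,s)=(1,K)$. The second, available when $V\ge1$, has $q=V$ and the largest $s$ with $s2^s\le K$. Maximality gives $\log_2K\le3s$, hence $s\ge\log(2K)/6$. The larger construction therefore has $m\ge(K+V\log 2K)/12$ inputs.

**Generalization gap.** Let $\mu$ be uniform on $m'=\min\{m,n\}\ge2$ of these inputs, all labeled $+1$. Let $N$ consist of the inputs whose empirical frequency exceeds $1/m'$, and choose $\mathcal P$ as above. Let $g$ predict $+1$ on the response balls centered in $N$ and $-1$ elsewhere. Its loss is constant on every response ball, so $\varepsilon_{\rm mr}=0$. Its generalization gap equals the total variation distance $\Delta$ between $\mu$ and $\mu_S$.

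Berend & Kontorovich (2013) show that $\mathbb E|\mathrm{Bin}(n,p)-np|\ge\sqrt{np(1-p)/2}$ for $n\ge2$ and $1/n\le p\le1-1/n$. This bound and Cauchy–Schwarz give, respectively,

$$
\mathbb E\Delta\ge\sqrt{\frac{m'-1}{8n}},\qquad\mathbb E\Delta^2\le\frac{m'-1}{4n}.
$$

By the Paley–Zygmund inequality, $\Delta\ge\frac12\mathbb E\Delta\ge\frac18\sqrt{m'/n}$ with probability at least $1/8$. $\square$

### A.5 Verification of the examples

**Example 3.7.** If $K_\Pi\ge n$, the sampling term in (1) exceeds $1/2$. Assume instead that $K_\Pi<n\le2^{d/4}$.

For each label $y$, the partition $\Pi$ divides the cube into at most $K_\Pi$ sets. A set on which $j$ coordinates are constant has uniform measure at most $2^{-j}$. The expected number of constant coordinates on the cell of $(X,y)$ is therefore at most the entropy of the cell, which is at most $\log_2K_\Pi$ bits.

Sum over the two labels and average over coordinates. Some coordinate $p$ is then constant on the cell of $(X,+1)$ or of $(X,-1)$ with probability at most $2\log_2K_\Pi/d\le1/2$. Take any $q\ne p$. If coordinate $p$ is not constant on the cell of $Z_i$, then $a_i\ge2$. The ball of this radius contains $X_i$ with coordinate $p$ flipped, so $\omega_i(a_i)=1$. Thus $\mathbb E\varepsilon_{\rm mr}(f,g,S;\Pi)\ge1/2$.

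**Example 3.8.** Suppose all near and far assignments are realized on $m$ pairs $(x_i,x_i')$. Requiring "far" when $\sigma_i=1$ and "near" otherwise gives

$$
m(t-a)/2\le\mathbb E_\sigma\sup_f\sum_i\sigma_id_f(x_i,x_i').
$$

Let $W$ be the absolutely convex hull of the vectors $(\psi(x_i)-\psi(x_i'))_{i\le m}$, where $\psi(x)=[v^\top x+b]_+$, $\|v\|_2=1$, and $|b|\le R$. Biases outside this range give no new difference vectors.

Let $\xi$ be an isotropic Gaussian vector, scaled so that $\mathbb E|\langle\xi,u\rangle|=\|u\|_2$. The vector $(\langle\xi,f(x_i)-f(x_i')\rangle)_i$ lies in $P_\xi W$, where $P_\xi=\sum_j|\langle\xi,u_j\rangle|\,\|v_j\|_2$ has mean at most $P$. Averaging over $\xi$ gives

$$
\sum_i\sigma_id_f(x_i,x_i')\le P\sup_{w\in W}\sum_i\sigma_i|w_i|.
$$

By the contraction inequality, the last supremum has expectation at most $\mathbb E\sup_\psi|\sum_i\sigma_i(\psi(x_i)-\psi(x_i'))|$. The neuron class contains the zero function, so removing the absolute value costs at most a factor of two. A second contraction gives $\mathbb E\sup_\psi\sum_i\sigma_i\psi(x_i)\le2R\sqrt m$, and likewise for the $x_i'$. Hence $m(t-a)/2\le8PR\sqrt m$, as claimed.

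## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The idea is to describe a learned metric through $O(\eta^{-2}\log 2K)$ Gaussian projections. These projections nearly determine each separated set, while the LogDet divergence limits the information they carry.

**Lemma B.1.** *For the family of all $\nu_{A,a}$ with $A\succ0$ and $D_{\rm ld}(A,A_0)\le\Lambda$,*

$$
D_K\le\max\{256K,\ 272\,\eta^{-2}\Lambda\log 8K\}.
$$

*Proof.* Let $T$ be shattered, with $m=|T|\ge256K$. For each $N\subseteq T$, fix a witnessing matrix $A_N$, radii $a_N$, and at most $K$ centers $J_N\subseteq N$ whose cells cover $N$. Distances between labeled points refer to their inputs.

Let $N$ be a uniform subset of $T$. Given $N$, draw $\xi_1,\dots,\xi_s$ independently from the centered Gaussian law with covariance $A_N$, where $s=\lceil16\eta^{-2}\log 8K\rceil$. Denote the joint law by $\mathbb P$, and put

$$
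\widetilde d(x,x')^2=\frac1s\sum_{j=1}^s\langle\xi_j,x-x'\rangle^2.
$$

Let $\mathcal U(\xi)$ be the family of subsets of $T$ that are unions of at most $K$ closed $\widetilde d$-balls. Each ball has its center in $T$, has an arbitrary radius, and is restricted to the label of its center.

*Counting.* Order the centers of a union by a fixed order on $T$, and discard each ball that adds no new point. The balls around one center are nested. Given the preceding union, the next union is therefore determined by its cardinality. The final union is thus determined by the set of centers and the increasing sequence of these cardinalities. Each is a subset of size at most $K$ of an $m$-element set, so

$$
|\mathcal U(\xi)|\le(em/K)^{2K}. \tag{9}
$$

*Approximation.* Given $N$, the variable $\widetilde d(x,x')^2$ has the law of $d_{A_N}(x,x')^2\chi_s^2/s$. The chi-square Chernoff bound is $\exp\{-s(v-1-\log v)/2\}$, for the upper tail at $v>1$ and the lower tail at $v<1$. Since $v-1-\log v\ge(v-1)^2/(2\max\{1,v\})$, each of the events

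$$
\chi_s^2/s\ge1+\eta,\qquad\chi_s^2/s\le1/(1+\eta)
$$

has probability at most $e^{-s\eta^2/16}\le1/(8K)$.

Let $\widetilde N\in\mathcal U(\xi)$ use the centers $w\in J_N$, with radii $\sqrt{1+\eta}\,a_N(w)$. A point of $N$ is within $d_{A_N}$-distance $a_N(w)$ of some same-label center $w$. It is therefore omitted from $\widetilde N$ with probability at most $1/(8K)$. A point outside $N$ is at distance greater than $(1+\eta)a_N(w)$ from every same-label center. By a union bound, it is included with probability at most $1/8$.

Thus $\mathbb E|N\triangle\widetilde N|\le m/8$. By Markov's inequality, the event

$$
E=\{\text{some }U\in\mathcal U(\xi)\text{ has }|N\triangle U|\le m/4\}
$$

satisfies $\mathbb P(E)\ge1/2$.

*Change of measure.* Under a second law $\mathbb P_0$, let $N$ be uniform and let the $\xi_j$ be independent of $N$, with covariance $A_0$. Hoeffding's inequality and (9) give

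$$
\mathbb P_0(E)\le(em/K)^{2K}e^{-m/8}.
$$

The Kullback–Leibler divergence between centered Gaussians is half the LogDet divergence of their covariances. Hence $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le s\Lambda/2$. The data-processing inequality gives

$$
\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2.
$$

Combining these bounds yields

$$
m/8\le s\Lambda+\log4+2K\log(em/K).
$$

For $m\ge256K$, the last two terms sum to at most $m/16$. Since $s\le17\eta^{-2}\log 8K$, we conclude that $m\le16s\Lambda\le272\,\eta^{-2}\Lambda\log 8K$. $\square$

*Proof of Theorem 4.1.* For integers $K,M\ge1$, apply Lemma B.1 with $\Lambda=\eta^2M$. Then apply both parts of Lemma A.2, each with failure probability $\delta2^{-K-M-1}$. These probabilities sum to $\delta$.

Given $A$ and $a$, choose $K=K(\nu_{A,a},S)$ and $M=1+\lfloor D_{\rm ld}(A,A_0)/\eta^2\rfloor$. Since $\log 8K\le3\log 2K\le3K$, both the dimension bound and $\log(2^{K+M+1}/\delta)$ are at most $c\Gamma$. The two conclusions follow as in Theorem 3.4. $\square$

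### B.2 Proof of Proposition 4.2

(i) Use the construction of Appendix A.4 with $t=(1+\eta)\sqrt2$. Since $A_{\mathcal P}\succeq I$,

$$
D_{\rm ld}(A_{\mathcal P},I)\le\operatorname{tr}(A_{\mathcal P}-I)=16q.
$$

For $(q,s)=(1,K)$, use $A=I$, which gives the same distances between the inputs at zero divergence. This choice suffices when $\Lambda<16$, because then $\Lambda\log 2K\le16K$.

When $\Lambda\ge16$, also use $q=\lfloor\Lambda/16\rfloor\ge\Lambda/32$ with the largest $s$ satisfying $s2^s\le K$. In either case, one of the constructions has at least $c'(K+\Lambda\log 2K)$ inputs. The gap calculation in Appendix A.4 applies unchanged.

(ii) Let $X$ be uniform on the standard basis of $\mathbb R^{2n}$, with label $+1$. Let $A$ be diagonal, with entry $1$ at observed coordinates and $1+7\eta$ at the others. Then

$$
D_{\rm ld}(A,I)\le2n(7\eta)^2/2=49n\eta^2.
$$

With $a=\sqrt2$, the cluster number is one. Every unobserved basis vector has squared distance $2+7\eta>2(1+\eta)^2$ from every observation. Let $g$ predict $+1$ exactly on the union of the response balls. Its responses and training error are zero, and it errs on all unobserved basis vectors. These have mass at least $1/2$. $\square$

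### B.3 Proofs of the corollaries

*Proof of Corollary 4.3.* Use Theorem 4.1 with $A_0=I$ and $\eta=1$. Put $\kappa=2R/r$ and $\widetilde A=I+\kappa^2A$. Since $\|x-x'\|_2\le2R=\kappa r$ on $\mathcal X$,

$$
\kappa\,d_A\le d_{\widetilde A}\le\kappa\,(d_A+r).
$$

Take the radii $\widetilde a=\kappa(a+r)$. The new cells contain the old ones, so the cluster number does not increase. Each new response ball lies in the $d_A$-ball of radius $2a+2r$. Since $\widetilde A$ is invertible, the loss is also a function of $(f_{\widetilde A}(x),y)$, and Theorem 4.1 applies to it.

Finally, $\lambda-\log(1+\lambda)\le\min\{\lambda,\lambda^2\}\le\lambda^p$ for $\lambda\ge0$ and $p\in[1,2]$. Summing over the eigenvalues of $\kappa^2A$ gives

$$
D_{\rm ld}(\widetilde A,I)\le(4R^2\|A\|_{S_p}/r^2)^p\le16\,(R^2\|A\|_{S_p}/r^2)^p.\qquad\square
$$

*Proof of Corollary 4.4.* With $a=\sqrt u$, the cluster number is at most $K$ by Remark 3.2. Suppose $d_A(x,X_i)\le(1+\eta)\sqrt u$. Every observation with a label other than $Y_i$ is then at distance at least

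$$
\sqrt l-(1+\eta)\sqrt u>(1+\eta)\sqrt u
$$

from $x$. The nearest-neighbor rule therefore predicts $Y_i$ at $x$. Its zero–one loss vanishes on every response set $B(Z_i)$, and the last assertion of Theorem 4.1 gives the bound. $\square$
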